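# Influence Blocking Is Submodular for Every Supermodular Contagion

Claude

*Autonomous unpublished manuscript*

## Abstract

A rumor spreads through a social network, and a defender chooses a few seeds from which a correction spreads against it. We ask which diffusion rules make this influence blocking maximization (IBM) problem tractable. We work in the general threshold model, with a correction that protects the nodes it reaches first and that is relayed by everyone who accepts it. We prove a local-to-global theorem: if the local functions of the correction are submodular and those of the rumor are **supermodular**, then the blocking objective is monotone and submodular on every directed network. This is a blocking counterpart of the Mossel–Roch theorem, and it contains the linear threshold case as a boundary point. The greedy algorithm therefore achieves the optimal ratio $1-1/e-\epsilon$ against a broad class of complex contagions. The conditions are sharp. Admitting any one local function that violates them makes this ratio NP-hard to reach. For threshold distributions that are convex or concave we obtain a dichotomy: the best ratio is $1-1/e$ when the correction's distribution is concave and the rumor's is convex, and in every other case even $n^{-1+\epsilon}$ is NP-hard.

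## 1 Introduction

The algorithmic study of social influence rests on a general principle. Kempe, Kleinberg and Tardos [12] conjectured, and Mossel and Roch [16] proved, that if each node responds to its neighbors with diminishing returns, then the expected size of a cascade is submodular in its seed set. One local condition thus explains why greedy seeding works in the independent cascade (IC) model, the linear threshold (LT) model and many others.

For *stopping* a cascade, the known results are specific to particular models. He, Song, Chen and Jiang [11] studied IBM when both campaigns follow the LT model, each with its own weights, and derived submodularity from a live-path description. They contrasted this with the IC model, where separate parameters for the two campaigns destroy submodularity [3], and they asked about other diffusion models. Both IC and LT have diminishing returns, so the condition that governs spreading cannot be the one that governs blocking.

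In this paper we identify the condition for blocking. The correction should have diminishing returns, and the rumor should have *increasing* returns. Increasing returns are a form of the social reinforcement associated with complex contagion [4], and are usually seen as an obstacle to optimization. For the defender they are an advantage: once one source of reinforcement has been removed, removing another matters less. Our results are as follows.

- **Submodularity (Theorem 4.2).** On every directed graph, a submodular correction and a supermodular rumor give a submodular blocking objective. This also holds when the damage is a convex increasing function of the outbreak size. Node deletion and edge deletion are special cases.
- **Optimal approximation (Theorems 4.1 and 4.3).** Greedy selection achieves $1-1/e-\epsilon$ in randomized polynomial time, and no better constant is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
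- **Sharpness (Theorems 5.1 and 5.2).** Neither class of local functions can be enlarged by a single function. Among convex and concave threshold distributions, every other combination is essentially inapproximable.

Two difficulties separate this problem from earlier ones. First, a supermodular rumor generally has no live-edge description. Complementing the active set does not reduce it to [16] either, because on a graph with cycles complementation turns a least fixed point into a greatest one. Second, the campaigns are in a race, so we must control activation times as well as final sets. We handle both with one coupling. After conditioning on one run of a cascade, we realize other runs as threshold processes with modified local functions. We verify their distributions by a multilinear identity that needs checking only on deterministic gates.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves submodularity and the approximation guarantee. Section 5 shows that the conditions are sharp, and Section 6 concludes.

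## 2 Related Work

Budak et al. [3] introduced blocking by a competing campaign in an IC model and proved submodularity under restrictions on the two sets of parameters. Tong et al. [19] treated more than two cascades. Borodin et al. [2] proposed competitive LT models and showed that maximizing one's own spread in them need not be submodular. The closest results to ours are the live-path theorem of He et al. [11] and the theorem of Khalil, Dilkina and Song [13] that LT spread is supermodular under edge deletion. Both arguments use the fact that an LT node keeps at most one live in-edge, and both results follow from Theorem 4.2.

Beyond the linear case, the known results are mostly negative. Deletion is not submodular under IC [20], and recent algorithms for it rely on heuristics or data-dependent bounds [7]. Blocking complex contagions with fixed thresholds is hard to approximate [14]. We know of no earlier local-to-global theorem for blocking.

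Our proof follows the plan of Mossel and Roch [16], who couple four runs of a cascade. Their coupling rearranges the diffusion into phases and so controls final sets, whereas ours preserves time. Salek et al. [17] characterized the threshold models that have a triggering description. Chen et al. [6] studied higher-order versions of the Mossel–Roch theorem using Möbius inversion, and Chen [5] recently proved their conjecture on all graphs. Those papers concern the seeding of a single cascade. The expansion into gates that we use belongs to that line of work, and we claim no novelty for it. Our reductions use the vertex cover gadget of [12] and an amplification idea similar to those used for nonsubmodular influence maximization [15, 18].

## 3 Competitive General Threshold Model

Let $G=(V,E)$ be a directed graph with $n$ nodes. A *local function* is a monotone map $h:2^V\to[0,1]$ with $h(\emptyset)=0$. It is *submodular* if
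$$h(X)+h(Y)\ge h(X\cap Y)+h(X\cup Y)\qquad\text{for all }X,Y,$$
and *supermodular* if the reverse inequality always holds.

Each node $v$ has a positive local function $f_v$ and a negative local function $g_v$, both depending only on its in-neighbors. It draws thresholds $\theta_v^+,\theta_v^-$ uniformly from $(0,1]$, and all thresholds are independent. Starting from disjoint sets $P_0$ and $N_0$, for $t=1,\dots,n$ we put
$$P_t=P_{t-1}\cup\{v: f_v(P_{t-1})\ge\theta_v^+\},\tag{3.1}$$
$$N_t=N_{t-1}\cup\{v\notin P_{t-1}: g_v(N_{t-1})\ge\theta_v^-\}.\tag{3.2}$$
Nodes in $P_t$ are *informed* and nodes in $N_t$ are *negative*. The rumor wins ties. Each sequence stays constant after the first step in which it fails to grow, so $n$ steps suffice. Our main hypothesis is

> $(*)$ Every $f_v$ is submodular and every $g_v$ is supermodular.

**Weighted networks.** Suppose the edges carry nonnegative weights $w^+_{uv}$ and $w^-_{uv}$, each kind summing to at most 1 at every $v$. Let $F^\pm:[0,1]\to[0,1]$ be nondecreasing, with $F^\pm(0)=0$ and $F^\pm(1)=1$. These are the threshold distributions, and they give
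$$f_v(X)=F^+\Big(\sum_{u\in X}w^+_{uv}\Big),\qquad g_v(X)=F^-\Big(\sum_{u\in X}w^-_{uv}\Big).\tag{3.3}$$
Condition $(*)$ holds if $F^+$ is concave and $F^-$ is convex. For example, rumor thresholds may be uniform on $[c,1]$, so that nobody believes the rumor until more than a $c$ fraction of their contacts do. Condition $(*)$ also allows the correction to follow the IC model.

**Deletion.** If all $f_v$ are zero, seeding a node simply deletes it from the rumor's network. Edge deletion is obtained by subdividing edges and counting only the original nodes.

**Relation to the model of He et al.** In (3.1), a negative node can later accept the correction and relay it. It still counts as having been misled. With linear functions, a node is then saved exactly when the correction arrives strictly first at some node of its negative live path. This is the criterion from which submodularity is derived in [11, Section 4.2].

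The verbal definition in [11] is stricter, since there a negative node never relays the correction. The two rules are not equivalent, and the strict one is not submodular. To see this, give weight 1 to the negative edges $r\to x\to a$ and $r\to c_1\to c_2\to c_3\to b$, and to the positive edges $y\to y'\to a\to b$. Let $N_0=\{r\}$. Under the strict rule, the seed sets $\{x\}$, $\{y\}$ and $\{x,y\}$ save 2, 0 and 3 nodes. Our results concern the rule (3.1)–(3.2), which is the one that the live-path argument of [11] analyzes. For deletion the distinction disappears.

## 4 Influence Blocking Maximization Problem

We first define the problem and state a hardness bound. We then prove submodularity and show that greedy selection meets the bound.

### 4.1 Problem definition.

An instance consists of the network, the set $N_0$, a budget $k\ge1$, and a possibly empty set $Q\subseteq V\setminus N_0$ of nodes that are informed from the outset. Local functions are accessed by value queries. The defender chooses $S\subseteq V\setminus(N_0\cup Q)$ with $|S|\le k$, and the diffusion starts from $P_0=Q\cup S$. The goal is to maximize the *negative influence reduction*
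$$\sigma_{\rm NIR}(S)=\mathbb E_{\emptyset}|N_n|-\mathbb E_S|N_n|,$$
where the subscript indicates the chosen seeds. We write OPT for its maximum.

**Theorem 4.1.** *For every $\epsilon>0$, it is NP-hard to approximate IBM with ratio $1-1/e+\epsilon$. This holds even if $Q=\emptyset$ and all local functions are linear with weights in $\{0,1\}$.*

*Proof.* We reduce from maximum coverage; see Appendix A. $\square$

### 4.2 Submodularity of $\sigma_{\rm NIR}$ and the greedy approximation algorithm.

It is convenient to study one cascade at a time, with *deadlines*. Take a family $h=(h_v)$ of local functions, a seed set $A$, and a vector $d\in\{0,\dots,n,\infty\}^V$. With independent uniform thresholds $\theta_v$, define $X_0=A$ and
$$X_t=X_{t-1}\cup\{v: t\le d_v,\ h_v(X_{t-1})\ge\theta_v\}.$$
Let $\mathcal L(h,A,d)$ be the law of the trajectory $X=(X_0,\dots,X_n)$. Unions, intersections and inclusions of trajectories are taken step by step. For fixed thresholds, induction on $t$ shows that $X$ is monotone in $A$ and in $d$.

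The correction has law $\mathcal L(f,P_0,\infty)$. Let $d_v(P)$ be the step at which $v$ is informed, or $\infty$ if there is none. Given $P$, the rumor has law $\mathcal L(g,N_0,d(P))$.

To record nodes that never activate, we add a formal element $\top$ above all subsets of $V$, with $X\cap\top=X$ and $X\cup\top=\top$. We set $h_v(\top)=1$. This preserves monotonicity, submodularity and supermodularity.

The *crossing time* $a_v$ of a node is the first $t\in\{1,\dots,n\}$ with $h_v(X_{t-1})\ge\theta_v$, or $n+1$ if there is none. It is defined for all nodes, including seeds and nodes whose deadline has passed. The vector $a$ determines the trajectory through the formula
$$X_t(a)=A\cup\{v:a_v\le\min(t,d_v)\},$$
which makes sense for every $a\in\{1,\dots,n+1\}^V$. Put
$$O_0=\emptyset,\qquad O_t=X_{t-1}(a)\ \ (1\le t\le n),\qquad O_{n+1}=\top,$$
and let $I_v=O_{a_v-1}$ and $J_v=O_{a_v}$. Then $I_v\subseteq J_v$. These sets depend on $(a,A,d)$ but not on $h$.

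**Lemma 4.1.** *The crossing vector equals $a$ with probability*
$$p_h(a)=\prod_{v}\big(h_v(J_v)-h_v(I_v)\big).$$

*Proof.* It suffices to show that the crossing vector equals $a$ exactly when $h_v(I_v)<\theta_v\le h_v(J_v)$ for all $v$. Necessity follows from the definition. Conversely, assume these inequalities, and suppose that the crossings before step $t$ agree with $a$. Then the actual set $X_{t-1}$ equals $O_t$. Since $h_v(O_s)$ is nondecreasing in $s$, we have $h_v(O_t)\ge\theta_v$ exactly when $a_v\le t$. So the crossings at step $t$ also agree with $a$. $\square$

We now couple two runs, in one of two modes. The *meet mode* is used when all $h_v$ are supermodular, and the *join mode* when all are submodular. Define
$$H_v(X,Y)=\begin{cases}h_v(X\cap Y)&\text{in the meet mode},\\ h_v(X)+h_v(Y)-h_v(X\cup Y)&\text{in the join mode}.\end{cases}$$
In both modes $H_v(X,\emptyset)=0$ and $H_v(X,\top)=h_v(X)$. Let
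$$\Delta_v(I,J;I',J')=H_v(J,J')-H_v(I,J')-H_v(J,I')+H_v(I,I').$$

**Lemma 4.2.** *If $I\subseteq J$ and $I'\subseteq J'$, then $\Delta_v(I,J;I',J')\ge0$.*

*Proof.* In the meet mode, the sets $I\cap J'$ and $J\cap I'$ have intersection $I\cap I'$, and their union lies in $J\cap J'$. Supermodularity and monotonicity give the claim. In the join mode,
$$\Delta_v=h_v(I\cup J')+h_v(J\cup I')-h_v(J\cup J')-h_v(I\cup I').$$
The first two sets have union $J\cup J'$, and their intersection contains $I\cup I'$. Submodularity and monotonicity give the claim. $\square$

Draw $X\sim\mathcal L(h,A,d)$, with crossing vector $a$, and define the *conditional local functions*
$$h^a_v(Y)=\frac{H_v(J_v,Y)-H_v(I_v,Y)}{h_v(J_v)-h_v(I_v)}.$$
The denominator is positive almost surely. By Lemma 4.2, $h_v^a$ is monotone. It equals 0 at $\emptyset$ and 1 at $\top$, so it is a local function. It need not be submodular or supermodular, and we will use only its monotonicity.

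**Lemma 4.3.** *Given $a$, draw $Y\sim\mathcal L(h^a,A',d')$ using fresh thresholds. Then, unconditionally:*

1. *$Y\sim\mathcal L(h,A',d')$;*
2. *in the meet mode with $A=A'$, we have $X\cap Y\sim\mathcal L(h,A,d\wedge d')$;*
3. *in the join mode with $d=d'=\infty$, we have $X\cup Y\sim\mathcal L(h,A\cup A',\infty)$.*

*Proof.* Let $b$ be the crossing vector of $Y$, with associated sets $I'_v\subseteq J'_v$. Applying Lemma 4.1 to both runs shows that the pair $(a,b)$ has probability
$$q_h(a,b)=\prod_v\Delta_v(I_v,J_v;I'_v,J'_v).$$
The formula remains valid when $p_h(a)=0$, because each factor lies between $0$ and $\Delta_v(I_v,J_v;\emptyset,\top)=h_v(J_v)-h_v(I_v)$.

Fix one of the three claims and a trajectory $z$. The claim says that a sum of terms $q_h(a,b)$ equals a sum of the product formulas of Lemma 4.1 for the target law. Each sum ranges over the crossing vectors that produce $z$, so its index set does not depend on $h$.

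Now let each $h_v$ range over the vector space of all real functions on $2^V\cup\{\top\}$ that vanish at $\emptyset$. With the mode fixed, both sums are linear in each $h_v$ separately. It is therefore enough to prove their equality when every $h_v$ belongs to a spanning set of this space. We use the following *gates*.

- In the meet mode we use $h(X)=\mathbf 1[T\subseteq X]$, where $T$ is a nonempty subset of $V$ or is $\top$. These span the space by Möbius inversion.
- In the join mode we use $h(X)=\mathbf 1[X\not\subseteq T]$, where $T\subseteq V$. To see that these span, take any $h$ in the space and use Möbius inversion to write $h(\top)-h(X)=\sum_{T\subseteq V}c_T\mathbf 1[X\subseteq T]$. Setting $X=\emptyset$ gives $\sum_T c_T=h(\top)$, so $h(X)=\sum_Tc_T\mathbf 1[X\not\subseteq T]$.

Gates are $\{0,1\}$-valued local functions with value 1 at $\top$, so the cascades they define are deterministic. In each mode a gate satisfies $H(X,Y)=h(X)h(Y)$. Hence $q_h(a,b)$ is the product of the two single-run probabilities. It is the point mass on the deterministic runs of $h$ with parameters $(A,d)$ and $(A',d')$. This proves claim 1.

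For claim 3, a join gate fires on $X_{t-1}\cup Y_{t-1}$ exactly when it fires on one of the two sets. So $X\cup Y$ satisfies the recursion of the run from $A\cup A'$.

For claim 2, let $T_v$ be the set defining the gate at $v$. Let $r(v)$ be the step at which $v$ enters the run from $A$ without deadlines. We show by induction on the entry step that, under any deadlines, a node that enters does so at step $r(v)$. This is clear for seeds. If a non-seed $v$ enters at step $t$, then all of $T_v$ entered by step $t-1$. Some member entered at step $t-1$ exactly, since otherwise $v$ would have entered earlier. Thus $t=1+\max_{u\in T_v}r(u)=r(v)$.

A node that enters both $X$ and $Y$ therefore enters them at the same step. Consequently, a node $v\notin X_{t-1}\cap Y_{t-1}$ belongs to $X_t\cap Y_t$ exactly when $t\le\min(d_v,d'_v)$ and $T_v\subseteq X_{t-1}\cap Y_{t-1}$. This is the recursion for the deadlines $d\wedge d'$. $\square$

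The coefficients in the gate expansion may be negative. For instance, take three in-neighbors and let $h$ have values $0,0,\frac12,1$ on sets of sizes $0,1,2,3$. This function is supermodular, but its coefficient on the full triple is $-\frac12$. The expansion only establishes identities. Positivity comes from Lemma 4.2.

The functions $h^a$ do not depend on $A'$ or $d'$. We can therefore use them for two further runs with common thresholds, as the next two lemmas do. We also use a simple fact: if two random trajectories have the same law and one is always contained in the other, then they are equal almost surely. This follows by comparing expected sizes at each step.

A *cost* is a real function $c$ on trajectories that is monotone and supermodular. Examples are $|N_n|$, any convex increasing function of $|N_n|$, and any nonnegative combination of the indicators $\mathbf 1[v\in N_t]$.

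**Lemma 4.4.** *Suppose all $g_v$ are supermodular and $c$ is a cost. Let $\Phi(d)=\mathbb E\,c(N)$ for $N\sim\mathcal L(g,N_0,d)$. Then $\Phi$ is nondecreasing, and*
$$\Phi(d)+\Phi(d')\le\Phi(d\wedge d')+\Phi(d\vee d').$$

*Proof.* Monotonicity holds for each fixed choice of thresholds. For the inequality, draw $N$ with deadlines $d$, and form $g^a$ in the meet mode. Using one fresh threshold vector, run $g^a$ from $N_0$ twice: with deadlines $d'$ to obtain $N'$, and with deadlines $d\vee d'$ to obtain $N''$. Then $N'\subseteq N''$.

By Lemma 4.3, the trajectories $N'$, $N''$ and $N\cap N'$ have the laws of the $g$-cascade with deadlines $d'$, $d\vee d'$ and $d\wedge d'$, respectively. The same lemma shows that $N\cap N''$ has the law with deadlines $d\wedge(d\vee d')=d$, which is the law of $N$. Hence $N\cap N''=N$ almost surely, and so $N\cup N'\subseteq N''$. It follows that
$$c(N)+c(N')\le c(N\cap N')+c(N\cup N')\le c(N\cap N')+c(N'').$$
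Taking expectations completes the proof. $\square$

**Lemma 4.5.** *Suppose all $f_v$ are submodular, and let $A,A'\subseteq V$. There is a coupling of $f$-cascades $P,P',P''$ without deadlines, started from $A$, $A'$ and $A\cap A'$, such that $P''\subseteq P\cap P'$ and $P\cup P'\sim\mathcal L(f,A\cup A',\infty)$.*

*Proof.* Draw $P$ and form $f^a$ in the join mode. Using one fresh threshold vector, run $f^a$ from $A'$ to obtain $P'$ and from $A\cap A'$ to obtain $P''$. Then $P''\subseteq P'$. Lemma 4.3 gives the required laws of $P'$, $P''$ and $P\cup P'$. It also shows that $P\cup P''$ has the law of $P$. Hence $P''\subseteq P$ almost surely. $\square$

**Theorem 4.2.** *Assume $(*)$. For every cost $c$, the function $\Psi(S)=\mathbb E_S\,c(N)$ is nonincreasing and supermodular. In particular, $\sigma_{\rm NIR}$ is monotone and submodular.*

*Proof.* We have $\Psi(S)=\mathbb E\,\Phi(d(P))$, where $P\sim\mathcal L(f,Q\cup S,\infty)$. For fixed thresholds, enlarging $S$ can only lower the deadlines. So $\Psi$ is nonincreasing.

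Apply Lemma 4.5 to $A=Q\cup S$ and $A'=Q\cup S'$. Then
$$d(P)\wedge d(P')=d(P\cup P'),\qquad d(P)\vee d(P')=d(P\cap P')\le d(P'').$$
By Lemma 4.4,
$$\Phi(d(P))+\Phi(d(P'))\le\Phi(d(P\cup P'))+\Phi(d(P'')).$$
Taking expectations gives $\Psi(S)+\Psi(S')\le\Psi(S\cup S')+\Psi(S\cap S')$. For $c(N)=|N_n|$ we have $\sigma_{\rm NIR}(S)=\Psi(\emptyset)-\Psi(S)$. $\square$

The greedy algorithm adds, $k$ times, a node of largest estimated marginal gain. The estimates need some care, because OPT can be exponentially small.

**Theorem 4.3.** *Assume $(*)$. In time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$, the greedy algorithm finds, with probability at least $1-\delta$, a set $S$ with $\sigma_{\rm NIR}(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}$.*

*Proof.* Let $U=V\setminus(N_0\cup Q)$, and let $B$ be the event that $\theta_v^-\le g_v(N_0)$ for some $v\in U$. Outside $B$ the rumor never leaves $N_0$, whatever $S$ is. We may therefore assume $\Pr[B]>0$. Seeding a node $v\in U$ saves that node with probability at least $g_v(N_0)$ and harms no other node. Thus
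$$\mathrm{OPT}\ge\max_{v\in U}g_v(N_0)\ge\Pr[B]/n.$$

We can sample the thresholds conditioned on $B$. Order $U$, choose the first node that witnesses $B$ according to its explicit conditional probability, and draw each threshold from the resulting interval. The number of nodes saved by $S$ in such a sample lies in $[0,n]$ and has mean $\sigma_{\rm NIR}(S)/\Pr[B]$.

By Hoeffding's inequality, $O(k^2n^4\epsilon^{-2}\log(n/\delta))$ fresh samples per query estimate all of the at most $kn$ queried values of $\sigma_{\rm NIR}$ within $\epsilon\,\mathrm{OPT}/(2k)$, with probability at least $1-\delta$. Let $S_i$ be the set after $i$ rounds. By Theorem 4.2, some node has marginal gain at least $(\mathrm{OPT}-\sigma_{\rm NIR}(S_i))/k$. Hence
$$\mathrm{OPT}-\sigma_{\rm NIR}(S_{i+1})\le\Big(1-\frac1k\Big)\big(\mathrm{OPT}-\sigma_{\rm NIR}(S_i)\big)+\frac{\epsilon\,\mathrm{OPT}}k.$$
Iterating this inequality $k$ times proves the theorem. $\square$

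## 5 Limits of Tractability for the IBM Problem

Condition $(*)$ is more than a requirement of our proof. We show that it marks where the greedy ratio stops being achievable by any efficient algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 5.1 Maximality of the two classes.

**Theorem 5.1.** *Fix a rational-valued local function $h$ with finitely many arguments. Enlarge the class $(*)$ in one of two ways:*

- *$h$ is not supermodular, and it is also permitted as a negative local function; or*
- *$h$ is not submodular, and it is also permitted as a positive local function.*

*Then there is $\delta>0$ such that approximating IBM on the enlarged class with ratio $1-1/e-\delta$ is NP-hard.*

*Proof.* The violation adds a quadratic term to the maximum coverage reduction; see Appendix A. The second case may use a nonempty set $Q$. $\square$

### 5.2 A dichotomy for threshold distributions.

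**Theorem 5.2.** *Fix $F^+$ and $F^-$, each convex or concave. Consider IBM on instances of the form (3.3) with $Q=\emptyset$.*

1. *If $F^+$ is concave and $F^-$ is convex, then for every $\epsilon>0$ the ratio $1-1/e-\epsilon$ is achievable in randomized polynomial time, and $1-1/e+\epsilon$ is NP-hard.*
2. *Otherwise, the ratio $n^{-1+\epsilon}$ is NP-hard for every $\epsilon>0$.*

*Proof.* Part 1 follows from Theorems 4.1 and 4.3. The instances of Theorem 4.1 have the form (3.3) for every choice of $F^\pm$, since they use only the values at 0 and 1. Part 2 is proved in Appendix B by amplifying a vertex cover gap. $\square$

For example, take $F^+(x)=x^{\alpha}$ and $F^-(x)=x^{\beta}$ with $\alpha,\beta>0$. The best ratio is $1-1/e$ throughout the quadrant $\alpha\le1\le\beta$, and $n^{-1+\epsilon}$ is NP-hard everywhere else. The linear case $\alpha=\beta=1$ is the corner of this quadrant. Making the rumor slightly concave, or the correction slightly convex, destroys every constant-factor guarantee.

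## 6 Conclusion and Discussions

We have shown that blocking obeys a local-to-global principle, in which the rumor and the correction must have opposite curvature. Under that condition the greedy ratio is optimal, and the condition cannot be weakened.

This explains the contrast between LT and IC noted in [11]. Optimizing the spread of a cascade calls for submodular local functions, and optimizing its containment calls for supermodular ones. The local functions that are both are exactly the linear ones, so LT is the only general threshold model in both classes. An IC node with two active edges of positive probability is strictly submodular, which places it outside the class for blocking.

Several questions remain. Theorem 5.2 does not classify distributions that are neither convex nor concave, and some of these may admit smaller constant ratios. The running time in Theorem 4.3 is a large polynomial, and reverse sampling is not directly available without live edges. Finally, it would be interesting to know whether a defender who observes the rumor and acts in rounds can compete with the best adaptive policy.

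## Appendix

In both reductions $N_0=\{r\}$. An *arc* is an edge of weight 1 that is the only edge of its sign entering its head. Local functions that we do not specify are zero.

### A Proof of Theorems 4.1 and 5.1

We use Feige's theorem [9]. For every $\eta>0$, given sets $C_1,\dots,C_M\subseteq[m]$ and an integer $k$, it is NP-hard to distinguish the case that some $k$ sets cover $[m]$ from the case that any $k$ sets cover at most $(1-1/e+\eta)m$ elements. By duplicating elements, we may assume that $m$ is large.

Create a node $s_j$ for each set. Call an element $i$ *covered* if some $s_j$ with $i\in C_j$ is seeded. A *wire* for $i$ is a path of negative arcs
$$r\to y_0\to y_1\to\dots\to y_M,$$
together with a positive arc $s_j\to y_j$ for each $j$ with $i\in C_j$. If the wire contains no seed, its end $y_M$ becomes negative exactly when $i$ is uncovered.

For each ordered pair $(i,i')\in[m]^2$ we build a *cell*. It has an output node $z$, followed by a tail of $L$ negative arcs. Different cells share only $r$ and the nodes $s_j$. There are three constructions.

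**Theorem 4.1.** The output $z$ is the end of a wire for $i$.

**Theorem 5.1, $h$ not supermodular.** Choose a set $B$ of arguments and two further arguments $u,u'$ such that
$$h(B\cup\{u,u'\})+h(B)<h(B\cup\{u\})+h(B\cup\{u'\}).$$
Set $g_z=h$. The arguments $u$ and $u'$ are the ends of wires for $i$ and $i'$. Each argument in $B$ is a new node with a negative arc from $r$. The remaining arguments are new nodes with no in-edges.

**Theorem 5.1, $h$ not submodular.** Choose $B,u,u'$ satisfying the reverse strict inequality, and set $f_z=h$. The arguments in $B$ are new nodes placed in $Q$. The argument $u$ is a new node with the submodular function
$$f_u(X)=\mathbf 1[\,s_j\in X\text{ for some }j\text{ with }i\in C_j\,],$$
and $u'$ is defined in the same way for $i'$. The remaining arguments are new nodes with no in-edges. Join $r$ to $z$ by a path of three negative arcs. If the cell contains no seed from $S$, then $z$ is either informed by step 2 or becomes negative at step 3.

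Let $x,x'\in\{0,1\}$ indicate whether $i$ and $i'$ are covered. Let $\pi(x,x')$ be the probability that $z$ becomes negative when the cell contains no seed from $S$. In all three constructions,
$$\pi(0,0)-\pi(x,x')=\alpha x+\beta x'+\gamma xx'$$
for constants $\alpha,\beta,\gamma\ge0$. In the first, $(\alpha,\beta,\gamma)=(1,0,0)$. In the other two, $\gamma>0$ is the absolute difference between the two sides of the chosen inequality. If a fraction $\xi$ of the elements is covered, the average of this expression over all pairs is
$$\rho(\xi)=(\alpha+\beta)\xi+\gamma\xi^2.$$

Let $D$ bound the number of non-tail nodes in a cell, and set $L=mD$. Take $km$ copies of each cell, for a total of $K=km^3$ cells. A cover of size $k$ gives $\sigma_{\rm NIR}\ge KL\rho(1)$. An arbitrary $S$ of size at most $k$ meets at most $k$ cells. If it covers a fraction $\xi$ of the elements, then
$$\sigma_{\rm NIR}(S)\le K\big(L\rho(\xi)+D\big)+k(L+D)\le KL\big(\rho(\xi)+3/m\big).$$

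An algorithm with a constant ratio above $\rho(1-1/e)/\rho(1)$ would therefore, for small $\eta$ and large $m$, cover more than a $1-1/e+\eta$ fraction whenever a full cover exists. It would then distinguish Feige's two cases. The quotient $\rho(1-1/e)/\rho(1)$ equals $1-1/e$ in the first construction, and it is strictly smaller when $\gamma>0$. $\square$

### B Proof of Theorem 5.2, Part 2

We use the gap hardness of vertex cover in cubic graphs [1, 8]. There is $\delta\in(0,1)$ such that, for a cubic graph on $m$ vertices and an integer $k\le m$, it is NP-hard to distinguish minimum vertex cover size at most $k$ from size greater than $k+\delta m$.

There are two cases to consider.

- In Case I, $F^-$ is concave and nonlinear. Put $\Gamma(x)=1-F^-(1-x)$.
- In Case II, $F^+$ is convex and nonlinear. Put $\Gamma=F^+$.

In both cases $\Gamma$ is convex and nonlinear, with $\Gamma(0)=0$ and $\Gamma(1)=1$. So $\Gamma(x)<x$ on $(0,1)$. Set $\bar x=1-\delta/10$. By convexity there are rational constants $0<\kappa<\lambda<1$ with $\Gamma(x)\le\kappa x$ for all $x\le\bar x$.

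Fix an integer $C>3/\epsilon$, where we may assume $\epsilon<1$. Let $W_j=\lceil m^2\lambda^{-j}\rceil$, and let $\ell=O(\log m)$ be the first index with $W_\ell\ge m^C$. We build layers $L_0,\dots,L_\ell$, with $|L_j|=W_j$ for $j\ge1$. Each node of $L_j$ receives an edge of weight $1/|L_{j-1}|$ from every node of $L_{j-1}$. These edges are negative in Case I and positive in Case II. The rest of the construction is as follows.

**Case I.** Create a node for each vertex. For each edge $\{u,u'\}$, add negative arcs $r\to y_0\to y_1\to y_2$ and positive arcs $u\to y_1$ and $u'\to y_2$. The nodes $y_2$ form $L_0$. Call a layer node *good* if it never becomes negative.

**Case II.** Let $L_0$ be the vertex set, with positive edges of weight $1/3$ in both directions along each edge of the cubic graph. Join $r$ to each node of $L_\ell$ by a separate path of $\ell+2$ negative arcs. Call a layer node *good* if it is eventually informed.

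In both cases $m^C\le n=O(m^C\log m)$, and without seeds all of $L_\ell$ becomes negative. Let $x_j$ be the fraction of good nodes in $L_j$. Given the thresholds of the preceding part of the network, the non-seed nodes of $L_j$ are good independently, each with probability $\Gamma(x_{j-1})$.

*Suppose there is a vertex cover of size at most $k$.* Seed it. In Case I every path to $L_0$ is blocked, so the rumor never enters the layers. In Case II we have $L_j\subseteq P_{j+1}$ for all $j$, so $L_\ell$ is informed before the rumor arrives at step $\ell+2$. In both cases $\mathrm{OPT}\ge m^C$.

*Suppose every vertex cover has size greater than $k+\delta m$.* Fix any $S$ with $|S|\le k$. We first show that $x_0\le\bar x$ with probability $1-e^{-\Omega(m)}$.

In Case I, assign each seed on an edge's path to one endpoint of that edge. Together with the seeded vertices this gives at most $k$ vertices, which leave more than $\delta m$ of the $3m/2$ edges uncovered. The output nodes of those edges become negative. Hence $x_0\le1-2\delta/3\le\bar x$.

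In Case II, the edges not covered by $S$ contain a matching of size greater than $\delta m/2$, since the endpoints of a maximal matching complete $S\cap L_0$ to a cover. If both ends of a matching edge have positive threshold above $F^+(2/3)$, then neither is ever informed, because each would need the other to be informed first. Since $F^+(2/3)\le2/3$, these events have probability at least $1/9$, and they are independent. By Hoeffding's inequality [10], at least $\delta m/20$ of them occur with probability $1-e^{-\Omega(m)}$. In that event $x_0\le\bar x$.

We now propagate this bound through the layers. Suppose $x_{j-1}\le\bar x\lambda^{j-1}$, and put $\mu_j=\bar x\lambda^jW_j$, so that $\bar xm^2\le\mu_j\le m^2+1$. The number of good non-seed nodes in $L_j$ is binomial with mean at most $(\kappa/\lambda)\mu_j$. There are at most $m$ seeds. By the multiplicative Chernoff bound, $L_j$ has at most $\mu_j$ good nodes with probability $1-e^{-\Omega(m^2)}$, and then $x_j\le\bar x\lambda^j$. A union bound shows that, with probability $1-e^{-\Omega(m)}$, each of $L_1,\dots,L_\ell$ has at most $m^2+1$ good nodes.

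In Case I, the saved nodes are the good nodes of these layers and $O(m)$ others. In Case II, every saved node is a good node of $L_\ell$ or lies on one of the at most $k$ negative paths that contain a seed. In both cases,
$$\sigma_{\rm NIR}(S)=O(m^2\log m)+ne^{-\Omega(m)}=O(m^2\log m).$$

For large $m$, the two cases of the vertex cover problem are thus separated by a factor of at least $m^{C-3}$. This exceeds $n^{1-\epsilon}$ because $C\epsilon>3$. The value of a returned set can be tested against this gap by simulation. It can also be tested deterministically, since the upper bound above used only that the vertices associated with $S$ leave many edges uncovered (more than $\delta m$ edges in Case I, and a maximal matching of size greater than $\delta m/2$ in Case II). $\square$
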